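# On Which Latent Class Models Identify the Population Size in Multiple-Systems Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The family of latent class models with $J$ classes and $K$ sources identifies the population size only when $2J\le K$. We ask which of its members fail when this bound is exceeded. For classes with distinct sampling probabilities, we give a necessary and sufficient condition for every $J<K$: identification fails exactly when enough classes satisfy the equations of a low-degree rational curve. In this range the usual local check, based on the Fisher information, therefore decides global identification. We show that it can give the wrong answer when $J=K$.

## 1 Introduction

Multiple-systems estimation infers the size of a population from the overlaps among $K$ incomplete sources. Latent class models allow for heterogeneity by dividing the population into $J$ unobserved classes, each with its own sampling probabilities (Agresti, 1994; Pledger, 2000; Manrique-Vallier, 2016). Heterogeneous models can agree about everything observable and still disagree about the population size (Link, 2003; Holzmann et al., 2006).

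Aleshin-Guendel (2020) proved that such disagreement is impossible among $J$-class models if and only if $2J\le K$; see also Aleshin-Guendel et al. (2024). Manrique-Vallier (2024) objected that the resulting restrictions on practice are too broad. The counterexample for $2J>K$ is indeed special, since all its sources are identical. This leaves open whether identical sources are the only obstruction, and how to decide the matter for a given model.

Existing tools do not settle this. Rank conditions on the Jacobian or Fisher information are local (Goodman, 1974; Forcina & Bartolucci, 2021). Generic identifiability holds for many more classes, but it permits an exceptional set (Allman et al., 2009). Criteria for a given model, descending from Kruskal (1977), are sufficient conditions (Lovitz & Petrov, 2023; Wang & Yuan, 2026). These last two kinds of result also concern tables with no missing cell.

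We make two contributions. The first is a structure theorem for two models that disagree only about the population size and have at most $2K-2$ classes between them. The second is an exact description of the nonidentified models with distinct sampling probabilities for all $J<K$. It shows that local and global identification coincide in this range. It also gives a sharp threshold, $2J\le 2K-r$, when at most $r$ sources are aligned in a sense defined below. The known threshold is the case $r=K$.

## 2 Preliminaries

### 2.1 Model Description

Each of $N$ individuals independently draws $\lambda\in(0,1]^K$ from a mixing distribution $Q$. Given $\lambda$, the sources record the individual independently, source $k$ doing so with probability $\lambda_k$. Let $\pi_{Q,0}$ be the probability of being missed by all sources. Let $\tilde\pi_Q$ be the distribution of the inclusion pattern, given that some source records the individual.

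Write $[K]=\{1,\dots,K\}$, and $x_T=\prod_{k\in T}x_k$ for $T\subseteq[K]$. The mixed moments of $Q$ are $m_{Q,T}=E_Q(\lambda_T)$. For $T\ne\emptyset$, the ratio $m_{Q,T}/(1-\pi_{Q,0})$ is the sum of $\tilde\pi_Q$ over the patterns that include $T$. These ratios are thus a triangular, invertible linear function of $\tilde\pi_Q$, as in Aleshin-Guendel (2020, Section 3).

Let $\mathcal Q_J$ contain all distributions $Q=\sum_j\nu_j\delta_{\lambda_j}$ on $(0,1]^K$ with at most $J$ atoms. We call $Q$ a *regular $J$-class model* if it has exactly $J$ atoms, every $\lambda_{jk}$ lies in $(0,1)$, and $\lambda_{jk}\ne\lambda_{j'k}$ for all $k$ and all $j\ne j'$. The last condition is the distinctness assumption of Aleshin-Guendel (2020).

### 2.2 Identifiability at a Given Model

A family is identifiable if any two of its members with the same $\tilde\pi$ have the same $\pi_0$. We need the pointwise version.

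**Definition 1.** The population size is *identified at* a regular $J$-class model $Q$ if every $R\in\mathcal Q_J$ with $\tilde\pi_R=\tilde\pi_Q$ has $\pi_{R,0}=\pi_{Q,0}$.

The competitor $R$ need not be regular or close to $Q$.

Let $\theta$ list the free weights and sampling probabilities, and let $I(Q)$ be the Fisher information for $\theta$ in one draw from $\tilde\pi_Q$. Its null space consists of the directions along which $\tilde\pi$ has derivative zero. The standard local check asks whether $\nabla_\theta\pi_{Q,0}$ lies in the column space of $I(Q)$. Equivalently, it asks whether $\pi_0$ also has derivative zero along all those directions.

### 2.3 Motivating Example: Rasch Models

We work with the reciprocals $u_{jk}=1/\lambda_{jk}$. In the Rasch model, $\operatorname{logit}\lambda_{jk}=\alpha_j+\beta_k$, so that $u_{jk}=1+e^{-\beta_k}e^{-\alpha_j}$. The vectors $u_1,\dots,u_J$ then lie on a line, as they do when the sources are identical.

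Say that some sources are *aligned* on a set $S$ of classes if their reciprocals are affine functions of one another on $S$. The next definition measures how far two sources are from being aligned.

**Definition 2.** The *degree* $d_k(S,l)$ is the least integer $d\ge1$ for which there are a monic polynomial $a$ of degree $d$ and a polynomial $b$ of degree less than $d$ such that
$$b(u_{jl})\,u_{jk}=a(u_{jl})\qquad(j\in S).$$

We allow $b=0$, so the degree is finite, and we allow $a$ and $b$ to share roots. The degree can be found by solving linear equations. It is unchanged by an invertible affine transformation of any coordinate. For a regular model and $|S|\ge2$, we have $d_k(S,l)=1$ exactly when $k$ and $l$ are aligned on $S$.

## 3 Comparing Models via Reciprocal Moments

Define vectors indexed by the subsets of $[K]$ by
$$\xi(u)=\bigotimes_{k=1}^K(1,u_k)=(u_T)_{T\subseteq[K]},\qquad \mathbf e=(0,1)^{\otimes K}.$$
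For a latent class model $Q$, put
$$M(Q)=\sum_j w_j\,\xi(u_j),\qquad w_j=\frac{\nu_j\prod_k\lambda_{jk}}{1-\pi_{Q,0}}.$$

**Lemma 1.** *We have $\tilde\pi_R=\tilde\pi_Q$ if and only if $M(R)=M(Q)+s\mathbf e$ for some $s$, and then $s=(1-\pi_{R,0})^{-1}-(1-\pi_{Q,0})^{-1}$. Moreover, if $M(Q)+s\mathbf e=\sum_jw_j'\xi(u_j')$ with $w_j'>0$ and $u'_{jk}\ge1$, then this vector is $M(R)$ for a model $R$ with sampling probabilities $1/u'_{jk}$.*

*Proof.* Entry $T$ of $M(Q)$ is $m_{Q,T^c}/(1-\pi_{Q,0})$, which gives the first claim. For the second, give $R$ weights proportional to $w'_j\prod_ku'_{jk}$. Then $M(R)$ is a positive multiple of $M(Q)+s\mathbf e$, so $\tilde\pi_R$ is the same multiple of $\tilde\pi_Q$. Both sum to one, so the multiple is one. ∎

Thus a global failure of identification expresses $\mathbf e$ as a combination of vectors $\xi(u)$. A failure of the local check expresses it through such vectors and their derivatives. We treat the two together.

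Let $\mathcal A$ be a finite product of algebras, called *nodes*. Each node is either *simple*, equal to $\mathbb R$, or *double*, equal to $\mathbb R[\epsilon]/(\epsilon^2)$. The *value* $f(i)$ of $f\in\mathcal A$ at node $i$ is its $i$th component with $\epsilon$ set to zero. In the abstract setting that follows, $u_k$ denotes the $k$th coordinate, regarded as an element of $\mathcal A$.

**Definition 3.** A *relation* of order $K$ and size $p=\dim\mathcal A$ consists of:

1. elements $u_1,\dots,u_K\in\mathcal A$;
2. a linear form $L$ on $\mathcal A$, whose kernel contains no nonzero ideal, satisfying
$$L(u_T)=0\quad(T\subsetneq[K]),\qquad L(u_{[K]})\ne0;\tag{1}$$
3. a set $X$ of *marked* nodes, containing all double nodes, on which each $u_k$ takes distinct values.

The condition on the kernel says that $L$ is nonzero on each simple node and on the element $\epsilon$ of each double node. For $S\subseteq X$, degrees are defined using the values $u_{jk}=u_k(j)$.

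Let $V_T$ be the span of the $u_U$ with $U\subseteq T$, and $V_T^-$ the span of those with $U\subsetneq T$.

**Lemma 2.** *In any commutative real algebra in which (1) holds, $V_T=V_T^-\oplus\mathbb Ru_T$ with $u_T\neq0$, and $\dim V_T\ge|T|+1$.*

*Proof.* The form $f\mapsto L(fu_{T^c})$ vanishes on $V_T^-$ but not at $u_T$. The bound follows by induction, since $V_{T\setminus\{k\}}\subseteq V_T^-$ for $k\in T$. ∎

In particular $p\ge K+1$, which accounts for the threshold $2J\le K$. Our structure theorem applies to relations of nearly twice this minimal size.

**Theorem 1.** *For every relation with $p\le2K-2$, there are $S\subseteq X$ and $l\in[K]$ such that*
$$\sum_{k=1}^Kd_k(S,l)\le p-1-2|X\setminus S|.\tag{2}$$

The proof is in Appendix 1. The closest results we know are the following. Lovitz & Petrov (2023) bound from below the size of a minimal dependent set of product tensors, and Ballico (2020) describes dependent sets of six. Mirandola & Zémor (2015) characterize the pairs of maximum distance separable codes whose coordinatewise product has the least possible dimension. For symmetric tensors of order $K$, a dependent set of at most $2K+1$ points contains $K+2$ collinear points (see Bernardi et al., 2011). Theorem 1 is a multilinear counterpart of this last fact, in which curves of higher degree also occur.

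## 4 Which Latent Class Models Identify the Population Size?

### 4.1 The Answer

**Theorem 2.** *Let $Q$ be a regular $J$-class model with $J<K$. The following are equivalent.*

- *(a) The population size is not identified at $Q$.*
- *(b) The gradient $\nabla_\theta\pi_{Q,0}$ is not in the column space of $I(Q)$.*
- *(c) There are a set $S$ of classes and a source $l$ with $\sum_{k=1}^Kd_k(S,l)<2|S|$.*
- *(d) There is a smooth path of regular $J$-class models through $Q$ along which $\tilde\pi$ is constant and $\pi_0$ has nonzero derivative.*

*The implications from (c) to (d), and from (d) to (a) and (b), hold for every $J$.*

*Proof.* Clearly (d) implies (a) and (b).

We first show that (a) implies (c). Take $R\in\mathcal Q_J$ with $M(R)-M(Q)=s\mathbf e$ and $s\ne0$. Use a marked simple node for each atom of $Q$ and an unmarked simple node for each atom of $R$, even if some atoms coincide. Let the coordinates be the reciprocal sampling probabilities, and let $L$ have the signed weights appearing in $M(R)-M(Q)$. This is a relation with $p\le2J\le2K-2$ and $|X|=J$. The right side of (2) is then at most $2|S|-1$.

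Next, (b) implies (c). Under (b), there is a direction along which the derivative of $M$ is a nonzero multiple of $\mathbf e$. Denote derivatives in this direction by dots. Use $J$ marked double nodes, let the $k$th coordinate be $(u_{jk}+\dot u_{jk}\epsilon)_j$, and put
$$L\{(x_j+y_j\epsilon)_j\}=\sum_j(\dot w_jx_j+w_jy_j).$$
Then $L(u_T)$ is the derivative of entry $T$ of $M$. Since every $w_j>0$, this is a relation of size $2J$, and Theorem 1 again gives (c).

Finally, assume (c). For each $k$, take the two polynomials defining $d_k(S,l)$. Divide them by their monic greatest common divisor $h_k$, and call the results $a_k$ and $b_k$. The vector polynomial
$$\Gamma(\tau)=\bigotimes_{k=1}^K\bigl(b_k(\tau),a_k(\tau)\bigr)$$
has degree $D=\sum_k\{d_k(S,l)-\deg h_k\}$ and leading coefficient $\mathbf e$.

For $j\in S$, let $t_j=u_{jl}$ and $E_j=\{k:h_k(t_j)=0\}$. If $k\notin E_j$, then the $k$th factor of $\Gamma(t_j)$ is a nonzero multiple of $(1,u_{jk})$, because $a_k$ and $b_k$ are coprime. Let $S_0$ and $S_1$ contain the classes in $S$ with $|E_j|=0$ and $|E_j|=1$, respectively. As the $t_j$ are distinct,
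$$2|S_0|+|S_1|\ \ge\ \sum_{j\in S}(2-|E_j|)\ \ge\ 2|S|-\sum_k\deg h_k\ \ge\ D+1.\tag{3}$$

For $j\in S_0$, write $w_j\xi(u_j)=c_j\Gamma(t_j)$, where $c_j\ne0$. Perturb the terms of $M(Q)$ as follows:

- For $j\in S_0$, replace the $j$th term by $(c_j+x_j)\Gamma(t_j+y_j)$.
- For $j\in S_1$, add $x_j\Gamma(t_j)$ to the $j$th term.

Each new term is a product tensor. In the second case, this is because the two summands have proportional factors in all but one position. For small $(x,y)$, each term therefore has the form $w'_j\xi(u'_j)$, with $(w'_j,u'_j)$ smooth in $(x,y)$ and close to $(w_j,u_j)$.

The total change $F(x,y)$ lies in the span $\mathcal W$ of the coefficients of $\Gamma$, and $\mathbf e\in\mathcal W$. Suppose a linear form on $\mathcal W$ annihilates the image of the derivative of $F$ at zero. Applied to $\Gamma$, it gives a polynomial of degree at most $D$ with a double root at $t_j$ for $j\in S_0$ and a root at $t_j$ for $j\in S_1$. By (3) this polynomial is zero, and hence so is the form.

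Thus $F$ is a submersion onto $\mathcal W$ at zero, and there is a smooth path through zero with $F\{x(s),y(s)\}=s\mathbf e$. Lemma 1 converts it into the path required in (d). ∎

**Corollary 1.** *If the population size is not identified at a regular $J$-class model with $J<K$, then at least $2(K-J)+1$ sources are aligned on a common set of more than $K/2$ classes. If $K=2J-1\ge3$, identification fails exactly when the reciprocal vectors of all $J$ classes lie on a line.*

*Proof.* In (c) every degree is at least one, so $|S|>K/2$. If $\rho$ of the degrees equal one, then $2K-\rho\le2|S|-1\le2J-1$. When $K=2J-1$, condition (c) holds exactly when $|S|=J$ and all degrees equal one. ∎

Let $\mathcal Q_J^r$ be the family of regular models with at most $J$ classes in which no $r+1$ sources are aligned on a common set of three classes.

**Corollary 2.** *For $K\ge4$ and $1\le r\le K$, the family $\mathcal Q_J^r$ is identifiable if and only if $2J\le2K-r$.*

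*Proof.* Suppose $2J\le2K-r$, so that $J<K$. If two members agree on $\tilde\pi$ but not on $\pi_0$, apply Corollary 1 to one with at least as many classes as the other. It has at least $r+1$ sources aligned on at least three classes, a contradiction.

For the converse, we adapt the alternating construction of Tahmasebi et al. (2018) and Aleshin-Guendel (2020). Let $p=2K-r+1\le2J$ and $1<t_1<\dots<t_p$. Put $u_k(t)=t$ for $k\le r$ and $u_k(t)=t^2+kt$ for $k>r$. No source $k>r$ is aligned with another source at three points, since a nonzero quadratic has at most two roots.

The divided-difference weights $\omega_i=1/\prod_{i'\ne i}(t_i-t_{i'})$ annihilate polynomials of degree less than $p-1$ and give one on monic polynomials of degree $p-1$. Hence $\sum_i\omega_i\xi\{u(t_i)\}=\mathbf e$. The weights alternate in sign, so at most $J$ have each sign. After a common rescaling, Lemma 1 turns the positive and negative parts into members of $\mathcal Q_J^r$ with equal $\tilde\pi$ and unequal $\pi_0$. ∎

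The hypothesis $J<K$ in Theorem 2 cannot be relaxed by even one class. Appendix 2 proves the following.

**Theorem 3.** *For every $K\ge7$, there is a regular $K$-class model $Q$ such that $I(Q)$ is nonsingular but the population size is not identified at $Q$.*

### 4.2 The Implications for Practice

Consider three classes and four sources, a case excluded by the rule $2J\le K$. Condition (c) requires $S$ to contain all three classes. A source $k$ not aligned with $l$ has degree two, since $1$ and the two reciprocal coordinates span all functions on $S$. Identification therefore fails exactly when three of the sources are aligned. Table 1 gives an example.

**Table 1.** *Sampling probabilities, with $x\in(0,1)\setminus\{0.05,0.1\}$. For any positive class weights, the population size is identified if and only if $x\ne0.04$.*

| | Source 1 | Source 2 | Source 3 | Source 4 |
|---|---|---|---|---|
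| Class 1 | 0.5 | 0.25 | 0.1 | 0.2 |
| Class 2 | 0.25 | 0.125 | 0.05 | 0.5 |
| Class 3 | 0.2 | 0.1 | $x$ | 0.1 |

Aleshin-Guendel (2020) noted that the five-class default of the package `LCMCR` needs ten sources for the whole family to be identifiable. At a regular five-class model, six sources suffice unless three of them are aligned on four classes. However, the exceptional models are scientifically relevant. Every regular Rasch model with $2J>K$ satisfies (c), and Table 1 shows that identification can fail even when one source orders the classes differently from the others.

For $J<K$, the local check is conclusive. If $Q$ passes it, no model in $\mathcal Q_J$, however distant, fits the same observable distribution with another value of $\pi_0$. If $Q$ fails it, a whole interval of values of $\pi_0$ fits equally well. By Theorem 3, this guarantee can fail at $J=K$, the number of classes suggested by Manrique-Vallier (2016).

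These results concern identification, not the precision of estimates. Theorem 2 also takes $J$ to be the true number of classes, so it does not justify fitting superfluous ones.

## References

Agresti, A. (1994). Simple capture-recapture models permitting unequal catchability and variable sampling effort. *Biometrics* 50, 494–500.

Aleshin-Guendel, S. (2020). On the identifiability of latent class models for multiple-systems estimation. arXiv:2008.09865.

Aleshin-Guendel, S., Sadinle, M. & Wakefield, J. (2024). The central role of the identifying assumption in population size estimation. *Biometrics* 80.

Allman, E. S., Matias, C. & Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, 3099–3132.

Ballico, E. (2020). Linearly dependent and concise subsets of a Segre variety depending on $k$ factors. arXiv:2002.09720.

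Bernardi, A., Gimigliano, A. & Idà, M. (2011). Computing symmetric rank for symmetric tensors. *J. Symbolic Comput.* 46, 34–53.

Bocci, C. & Chiantini, L. (2013). On the identifiability of binary Segre products. *J. Algebraic Geom.* 22, 1–11.

Forcina, A. & Bartolucci, F. (2021). Estimating the size of a closed population by modeling latent and observed heterogeneity. arXiv:2106.03811.

Goodman, L. A. (1974). Exploratory latent structure analysis using both identifiable and unidentifiable models. *Biometrika* 61, 215–231.

Holzmann, H., Munk, A. & Zucchini, W. (2006). On identifiability in capture–recapture models. *Biometrics* 62, 934–936.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* 18, 95–138.

Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics* 59, 1123–1130.

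Lovitz, B. & Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* 11, e27.

Manrique-Vallier, D. (2016). Bayesian population size estimation using Dirichlet process mixtures. *Biometrics* 72, 1246–1254.

Manrique-Vallier, D. (2024). Discussion on "The central role of the identifying assumption in population size estimation". *Biometrics* 80.

Mirandola, D. & Zémor, G. (2015). Critical pairs for the product Singleton bound. *IEEE Trans. Inform. Theory* 61, 4928–4937.

Mourrain, B. (1999). A new criterion for normal form algorithms. *Lecture Notes in Computer Science* 1719.

Pledger, S. (2000). Unified maximum likelihood estimates for closed capture–recapture models using mixtures. *Biometrics* 56, 434–442.

Tahmasebi, B., Motahari, S. A. & Maddah-Ali, M. A. (2018). On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444.

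Wang, H. & Yuan, M. (2026). Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606.

## Appendix 1

We prove Theorem 1 by strong induction on the positive integer $p-K$, for all orders $K$ at once. Step 1 removes redundant nodes, using stabilizers as in linear versions of Kneser's theorem (Mirandola & Zémor, 2015). Step 2 finds an equation between two coordinates, using the commutation of multiplication maps, a device familiar from Mourrain (1999). Steps 3 and 4 use that equation to eliminate a coordinate.

Normalize $L(u_{[K]})=1$, and write $V=V_{[K]}$ and $V^-=V^-_{[K]}$. By Hermite interpolation, for any $z\in\mathcal A$, the indicator of the nodes where $z$ has a given value is a polynomial in $z$. If the value is nonzero, the polynomial can be taken without constant term.

**Step 1: removing redundant nodes.** Suppose a nonconstant $z\in\mathcal A$ satisfies $zV\subseteq V$ and $zV^-\subseteq V^-$. Since $V/V^-$ is one-dimensional, we may subtract a constant and assume $zV\subseteq V^-$. Then $L(z^iV)=0$ for all $i\ge1$. Let $E$ be the set of nodes where $z$ has nonzero value.

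Suppose $E$ is empty. Then $f\mapsto L(zf)$ is a nontrivial combination of the values of $f$ at the double nodes. These nodes are marked, and there are fewer than $K$ of them. For any one of them, a product of factors $u_k-u_k(i)$, using a different $k$ for each other double node $i$, has nonzero value there and value zero at the others. Such products lie in $V$, contradicting $L(zV)=0$.

So $E$ is nonempty, and its indicator satisfies $L(1_EV)=0$. Deleting the nodes of $E$, of total dimension $p_E$, leaves a relation of order $K$. Lemma 2 gives $p-p_E\ge K+1$, and hence $p_E<K$. We claim that
$$p_E\ge2|X\cap E|.\tag{4}$$

Otherwise $E$ has more simple marked nodes than unmarked nodes, and so has fewer than $K/2$ unmarked nodes. An unmarked node can agree in more than $K/2$ coordinates with at most one marked node. Some simple marked node $j\in E$ therefore differs from each unmarked node of $E$ in at least $K/2$ coordinates.

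Assign to each unmarked node of $E$ its own coordinate at which it differs from $j$. From the remaining coordinates, assign one to each other simple marked node of $E$ and two to each double node of $E$. This is possible because $p_E<K$. The product $f$ of the corresponding factors $u_k-u_k(i)$ lies in $V$, and $1_Ef$ is nonzero and supported on $j$. Then $L(1_Ef)\ne0$, a contradiction that proves (4).

The inductive hypothesis for the smaller relation, together with (4), gives (2). We may therefore assume that no such $z$ exists. Since $V=V_TV_{T^c}$ and $V^-=V_T^-V_{T^c}+V_TV^-_{T^c}$, where products of spaces denote spans of products, we then have, for every $T$,
$$zV_T\subseteq V_T\ \text{ and }\ zV_T^-\subseteq V_T^-\quad\Longrightarrow\quad z\text{ is constant}.\tag{5}$$

**Step 2: finding an equation.** Call $k$ and $l$ *parallel* if $u_k\in\operatorname{span}(1,u_l)$. No coordinate is constant, by Lemma 2, so this is an equivalence relation. If all coordinates are parallel, take $S=X$. All degrees are then one, and (2) reads $K\le p-1$, which holds.

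Otherwise, choose $T$ minimal among the sets that contain two nonparallel coordinates and satisfy $\dim V_T<2|T|$. The set $[K]$ has both properties, so $T$ exists. We claim that, for some $k\in T$, all coordinates in $T\setminus\{k\}$ are parallel.

Suppose not. By minimality, for every $k\in T$,
$$2|T|-2\le\dim V_{T\setminus\{k\}}\le\dim V_T^-=\dim V_T-1\le2|T|-2.$$
Thus $V_T^-=V_{T\setminus\{k\}}$, which gives $u_kV_T^-\subseteq V_T$. Also $\dim V_T=2|T|-1$, so $T\ne[K]$ because $p\le2K-2$.

Put $\phi(f)=L(fu_{T^c})$ for $f\in V_T$. This form has kernel $V_T^-$, and $\phi(u_T)=1$. For $k\in T$, let $\rho_k$ be the class of $u_ku_T$ in the vector space $\mathcal A/V_T$. Computing the class of $u_ku_lf$ in both orders gives
$$\phi(u_lf)\,\rho_k=\phi(u_kf)\,\rho_l\qquad(k,l\in T;\ f\in V_T^-).\tag{6}$$

*Case 1.* Suppose $\rho_l\ne0$ for some $l$. Taking $f=u_{T\setminus\{l\}}$ in (6) shows that $\rho_k=c_k\rho_l$ for scalars $c_k$. Then (6) gives $\phi(u_kf)=c_k\phi(u_lf)$ on $V_T^-$. So $u_k-c_ku_l$ preserves both $V_T$ and $V_T^-$, and is constant by (5). All coordinates in $T$ are then parallel, a contradiction.

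*Case 2.* Suppose every $\rho_k=0$. Then $\mathcal B=V_T$ is a subalgebra. The radical of the bilinear form $\phi(ff')$ on $\mathcal B$ is an ideal on which $\phi$ vanishes. Lemma 2, applied to the quotient with the coordinates in $T$, shows that this form has rank at least $|T|+1$.

Take a chain $\emptyset=U_0\subset\dots\subset U_{K-|T|}=T^c$ that adds one element at a time. Map $x\in\mathcal BV_{U_i}$ to the form $f\mapsto L(xfu_{T^c\setminus U_i})$ on $\mathcal B$. This map sends $f'u_{U_i}$ to $f\mapsto\phi(ff')$, so its rank is at least $|T|+1$. For $i\ge1$ it vanishes on $\mathcal BV_{U_{i-1}}$, by (1). Summing along the chain gives
$$p\ge(|T|+1)(K-|T|+1)\ge2K,$$
since $1\le|T|\le K-1$. This is again a contradiction, and the claim follows.

Write $T=C\cup\{k\}$, where the $r=|C|\ge1$ coordinates in $C$ are parallel and $k$ is not parallel to them. Invertible affine changes of the coordinates preserve (1), the spaces $V_U$ and $V_U^-$, and all degrees. We may thus assume that $u_c=t$ for every $c\in C$.

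As $\dim V_T<2(r+1)$, the elements $t^i$ and $t^iu_k$, for $0\le i\le r$, are linearly dependent. Removing a greatest common divisor, we obtain coprime polynomials $a,b$ and a nonzero polynomial $h$ with
$$h(t)\,y=0,\qquad y=b(t)u_k-a(t),\qquad \deg h+d\le r,$$
where $d=\max(\deg a,\deg b)$.

**Step 3: eliminating $u_k$.** Let $W=\mathbb R[t]V_{T^c}$. The space $\mathbb R[t]y$ is spanned by the $t^iy$ with $i<\deg h$. These involve powers of $t$ up to $r-1$ only, so they lie in $V_T^-$. Hence
$$L(yW)=0.\tag{7}$$

Choose polynomials with $\alpha b+\gamma a=1$. For a polynomial $\psi$ to be specified, put
$$g=\alpha(t)+\gamma(t)u_k+\psi(t)y,\qquad L'(f)=L(gf).$$
Direct calculation gives $b(t)g=1+(\gamma+b\psi)(t)y$ and $a(t)g=u_k+(a\psi-\alpha)(t)y$. By (7),
$$L'\{b(t)f\}=L(f),\qquad L'\{a(t)f\}=L(u_kf)\qquad(f\in W).\tag{8}$$

Let $\mathcal P_m$ denote the polynomials of degree at most $m$. For $U\subseteq T^c$, equations (1) and (8) show that the form $f\mapsto L'\{f(t)u_U\}$ vanishes on $b\mathcal P_r+a\mathcal P_{r-1}$. They also show that it is nonzero at $at^r$ exactly when $U=T^c$.

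Since $a$ and $b$ are coprime, the solutions of $bf_1+af_2=0$ are the polynomial multiples of $(a,-b)$. Within $\mathcal P_r\times\mathcal P_{r-1}$, they form a space of dimension $r-d$ if $\deg b=d$, and $r-d+1$ otherwise. Counting dimensions,
$$b\mathcal P_r+a\mathcal P_{r-1}=\begin{cases}\mathcal P_{r+d},&\deg b=d,\\ \mathcal P_{r+d-1},&\deg b<d.\end{cases}$$
The first alternative is impossible, because $\mathcal P_{r+d}$ contains $at^r$. Also $b\ne0$, because $1,t,\dots,t^r$ are independent by Lemma 2. Thus $d=\deg a>\deg b\ge0$, and we may take $a$ to be monic.

It follows that $L'$ satisfies (1) for a new list of $K'=K+d-1$ coordinates: $r+d$ copies of $t$, together with the $u_m$ for $m\notin T$.

**Step 4: counting.** Group the nodes by the value of $t$. Each group has at most one marked node. Call a group *exceptional* if the restriction of $y$ to it is nonzero, and let $q$ be the number of such groups. On every other group $b(t)g=1$, so $g$ is invertible there.

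In each exceptional group, $y$ has nonzero value at an unmarked node or at a double node. Otherwise its restriction would be supported on the marked node and would span a nonzero ideal, which $L$ annihilates by (7). Select one such node in each exceptional group, and choose $\psi$ so that $g$ has value zero at every selected node.

Let $\mathcal A'=\mathcal A/\{f:gf=0\}$. The form $L'$ descends to $\mathcal A'$. Its kernel there contains no nonzero ideal, since $L(gf\mathcal A)=0$ forces $gf=0$. Let $X'$ be the set of marked nodes that survive in $\mathcal A'$, possibly as simple nodes, and let $x=|X\setminus X'|$.

Each exceptional group loses at least one dimension, and at least two if its marked node disappears. We have therefore constructed a relation of order $K'\ge K$ and size
$$p'\le p-q-x\le 2K'-2.\tag{9}$$
Moreover $q+d\ge2$, since $q=0$ and $d=1$ would make $k$ parallel to the coordinates in $C$. So $p'-K'<p-K$.

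The inductive hypothesis gives $S\subseteq X'$ and a reference coordinate, which is one of the original $u_l$ with $l\ne k$. Writing $d_m=d_m(S,l)$ and fixing $c\in C$, it states that
$$\sum_{m\ne k}d_m+d\,d_c\le p'-1-2|X'\setminus S|.\tag{10}$$

It remains to bound $d_k$. Let $B(u_l)t=A(u_l)$ be the equation between values on $S$ that defines $d_c$. The polynomial $\hat a=B^da(A/B)$, with denominators cleared, is monic of degree $d\,d_c$. The polynomial $\hat b=B^db(A/B)$ has smaller degree. The values on $S$ satisfy
$$\hat b(u_l)u_k-\hat a(u_l)=B(u_l)^d\,y.$$
At most $q-x$ nodes $j\in S$ have $y(j)\ne0$. Multiplying by $u_l-u_l(j)$ for each of them shows that $d_k\le d\,d_c+q-x$. With (9) and (10), this gives
$$\sum_{m=1}^Kd_m\le p-1-2x-2|X'\setminus S|=p-1-2|X\setminus S|.\qquad∎$$

## Appendix 2

We prove Theorem 3. The construction is suggested by the role of elliptic curves in the nonuniqueness of tensor decompositions (Bocci & Chiantini, 2013). We use a singular curve, for which everything can be written with polynomials.

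**The construction.** Let
$$\lambda_k(t)=\eta\,t(s_k-t)\quad(k<K),\qquad\lambda_K(t)=\eta\,t^3.$$
Split the sources into groups $G_1$ and $G_2$ of total degrees $K$ and $K+1$, placing the cubic in the group of odd degree. As $K\ge7$, each group has between $2$ and $(K+1)/2$ quadratics.

Take $1<t_1<\dots<t_{2K}<3/2$. Let $\sigma_1$ and $\sigma_2$ be the sums of the $t_i$ over odd and even $i$, so that $K<\sigma_1<\sigma_2$. Choose distinct $s_k>3/2$, none of the form $t_i+t_{i'}$, whose sums over the quadratics in $G_1$ and $G_2$ are $\sigma_1$ and $\sigma_2$. This is possible because each required average exceeds $2K/(K+1)>3/2$. For small $\eta>0$, each $\lambda_k$ takes distinct values in $(0,1)$ at the points $t_i$.

Put $c_i=1/\{t_i\prod_{i'\ne i}(t_i-t_{i'})\}$. These numbers alternate in sign. Let $Q$ and $R$ have atoms $\lambda(t_i)$ for odd and even $i$, respectively, with weights proportional to $|c_i|$. Both are regular $K$-class models.

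**The population size is not identified.** For $T\ne\emptyset$, the sum $\sum_ic_i\lambda_T(t_i)$ is the divided difference of the polynomial $\lambda_T(t)/t$ at the $2K$ points. If $T\ne[K]$, this polynomial has degree at most $2K-2$, so the sum is zero. If $T=[K]$, it has degree $2K$ and its roots sum to $\sum_it_i$. It then differs from a multiple of $\prod_i(t-t_i)$ by a polynomial of degree at most $2K-2$, so the sum is again zero.

On the other hand, $\sum_ic_i=-1/\prod_it_i\ne0$. Hence $m_{Q,T}=A\,m_{R,T}$ for all $T\ne\emptyset$, with $A\ne1$. By Section 2.1, $\tilde\pi_Q=\tilde\pi_R$ and $\pi_{Q,0}\ne\pi_{R,0}$.

**The information is nonsingular.** Let $G$ be a set of sources of total degree $D$ that includes two quadratics. The multilinear polynomials in these sources, restricted to the curve, contain $\mathcal P_{D-2}$. Indeed, $1$ and two quadratics span $\mathcal P_2$, and $\mathcal P_m+\lambda_k\mathcal P_m=\mathcal P_{m+\deg\lambda_k}$ for $m\ge2$. They therefore also contain every polynomial of degree $D$ with the same sum of roots as $\lambda_G$.

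Let $P(t)=\prod_{i\text{ odd}}(t-t_i)$. There are thus multilinear polynomials $F_1$ in the sources of $G_1$ and $F_2$ in those of $G_2$ with
$$F_1\{\lambda(t)\}=P(t),\qquad F_2\{\lambda(t)\}=(t-\sigma_2+\sigma_1)P(t).$$
Their product $F$ is multilinear, and it vanishes together with its gradient at every atom of $Q$. Also $F(0)\ne0$, as we see by setting $t=0$.

Consider a direction in the null space of $I(Q)$. The quantity $E_Q(F)/(1-\pi_{Q,0})$ has derivative zero along it, and equals $F(0)/(1-\pi_{Q,0})$ plus a linear function of $\tilde\pi_Q$. So $\pi_{Q,0}$ has derivative zero, and hence so does every mixed moment. Indexing the classes of $Q$ by odd $i$, we obtain, for every multilinear $H$,
$$\sum_{i\text{ odd}}\bigl[\dot\nu_iH\{\lambda(t_i)\}+\nu_i\nabla H\{\lambda(t_i)\}\cdot\dot\lambda_i\bigr]=0.\tag{11}$$

The complement of any three sources has total degree at least $2K-6\ge K+1$. Multilinear polynomials in that complement can therefore take arbitrary values at the $K$ atoms. Now let $H$ be a multilinear polynomial in three sources that vanishes on the curve. Multiplying it by such interpolating polynomials and applying (11) gives
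$$\nabla H\{\lambda(t_i)\}\cdot\dot\lambda_i=0\qquad(i\text{ odd}).$$

Let $x$ and $y$ be the linear forms in sources 1 and 2 that equal $t$ and $t^2$ on the curve. We apply the last display to three kinds of equation.

1. For $3\le k<K$, the equation $\lambda_k=\eta(s_kx-y)$ gives $\dot\lambda_{ik}=\eta(s_k\dot x_i-\dot y_i)$. For $k=1,2$ this holds by definition.
2. Modulo that equation for $k=3$, the products $\lambda_1\lambda_2$, $\lambda_1\lambda_3$ and $\lambda_2\lambda_3$ span the quadratic forms in $x$ and $y$. So $y=x^2$ can be written multilinearly in three sources, and $\dot y_i=2t_i\dot x_i$.
3. The equation $\lambda_1\lambda_2=\eta(x-s_1-s_2)\lambda_K+\eta^2s_1s_2y$ holds on the curve. Since $t_i\ne s_1+s_2$, it gives $\dot\lambda_{iK}=3\eta t_i^2\dot x_i$.

Thus $\dot\lambda_i=\dot x_i\lambda'(t_i)$ for each class. Taking $G=[K]$, equation (11) now gives
$$\sum_{i\text{ odd}}\{\dot\nu_if(t_i)+\nu_i\dot x_if'(t_i)\}=0\qquad(f\in\mathcal P_{2K-1}).$$
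By Hermite interpolation, every $\dot\nu_i$ and $\dot x_i$ is zero. The null space of $I(Q)$ is therefore trivial. ∎
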